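\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Stationarity Proof for the Distributed Adaptive Gradient Algorithm with Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Han, Liu, Lin and Xia that a distributed adaptive gradient algorithm with gradient tracking attains an optimality gap of order $O(1/T+\sigma^2)$ on smooth stochastic non-convex problems. We derive the theorem from two inequalities that hold on every sample path. One is a descent inequality in which each node keeps its own adaptive metric. The other bounds the error of the momentum by the steps taken. The adaptive stepsizes of different nodes or iterations are never compared. The proof covers the whole original parameter range, allows any momentum parameter in $(0,1)$, and does not use bounded gradients.
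\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} learning and estimation tasks ask a network to minimize an average of non-convex costs, each of which is known to a single node through noisy gradients. When the costs are heterogeneous, a local gradient can be a poor direction for the average. Gradient Tracking (GT) addresses this by maintaining an estimate of the global gradient at every node. For convex problems, GT with uncoordinated stepsizes was studied in~\cite{xu}, and a small-gain analysis in norms of whole sequences was given in~\cite{nedic}. Non-convex problems were treated in~\cite{next,sonata}, where the consensus and tracking errors are controlled by the local steps.

Adaptive algorithms such as Adam~\cite{adam} instead combine momentum with coordinate-wise stepsizes. In the centralized case, a bound of order $O(1/T+\sigma^2)$ was obtained in~\cite{zaheer}, with $T$ iterations and variance bound $\sigma^2$. A short analysis was given by Guo et al.~\cite{guo}, who view the momentum as an estimate of the current gradient and use only upper and lower bounds on the stepsizes. Recently, Zhu and Huang~\cite[Sec.~3.3]{zhu} analyzed deterministic proximal Adam by bounding the momentum error in terms of past steps.

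In the distributed case, a consensus protocol for the adaptive stepsizes was proposed in~\cite{chen}, and Adam was combined with GT for strongly convex costs in~\cite{gtadam}. Huang and Zhao~\cite{huang} allowed node-dependent adaptive matrices in a variance-reduced GT algorithm, using smoothness of every sample function and a six-term Lyapunov function. Han, Liu, Lin and Xia~\cite{han} proved the $O(1/T+\sigma^2)$ bound for a clipped variant of the algorithm of~\cite{gtadam} with non-convex costs. Their proof, the only one of this theorem known to us, uses a descent lemma for an extrapolated sequence, five coupled error estimates and five auxiliary lemmas.

This paper gives a shorter proof of~\cite[Theorem~1]{han}. It makes three contributions.
\begin{itemize}
\item[(a)] We reduce the theorem to a descent inequality with one error term (Lemma~\ref{lm:descent}) and a bound on that term (Lemma~\ref{lm:error}). Both are deterministic and hold for every stepsize. The extrapolated sequence, the consensus of the adaptive vectors and the uniform bound on the GT estimator are no longer needed.
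\item[(b)] We obtain an explicit bound under a single stepsize condition, and check that every parameter choice allowed in~\cite{han} satisfies it (Theorem~\ref{th:main}). The order of the optimality gap follows (Corollary~\ref{co:gap}).
\item[(c)] We remove two hypotheses of~\cite{han}: that the stochastic gradients are bounded, and that the momentum parameter is small.
\end{itemize}
The techniques have clear precedents. Lemma~\ref{lm:descent} is a network version of the descent lemma of~\cite{guo}, with the squared step retained as in~\cite{page}. Lemma~\ref{lm:error} joins GT estimates in the manner of~\cite{xu,nedic,sonata} to a momentum estimate in the manner of~\cite{guo,zhu}. Our contribution is to show that this combination gives the full theorem. All lemmas are proved below.

\textbf{Notations}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. A prime denotes transposition, $\bm{1}_n$ is the all-ones vector, and $\odot$ and $\otimes$ are the entrywise and Kronecker products. For a vector sequence $\bm{y}=(\bm{y}_t)$, let
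\[
\|\bm{y}\|_T \triangleq \Big(\sum_{t=1}^{T}\|\bm{y}_t\|^2\Big)^{1/2}.
\]
This is the Euclidean norm of $(\bm{y}_1,\dots,\bm{y}_T)$, so it obeys the triangle inequality. Constants in $O(\cdot)$ do not depend on $T$, $\sigma$ or the initial states.

\section{Problem Formulation}

The $n$ nodes of a connected undirected network with weight matrix $A\in\mathbb{R}^{n\times n}$ seek to solve
\begin{equation}
\min_{x\in\mathbb{R}^d}\; f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)\triangleq\E_{\xi_i}[F_i(x,\xi_i)].
\end{equation}
Node $i$ has access to $\nabla F_i(x,\xi_i)$ by sampling $\xi_i$. We work under three assumptions.

\begin{Assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz with $L>0$, and $f\ge f^*$ for some $f^*\in\mathbb{R}$.
\end{Assumption}

\begin{Assumption}\label{as:noise}
For all $i$ and $x$, $\E_{\xi_i}\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.
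\end{Assumption}

\begin{Assumption}\label{as:graph}
The matrix $A$ is doubly stochastic, and $\rho_A\triangleq\rho(A-J)<1$, where $J=\bm{1}_n\bm{1}_n'/n$.
\end{Assumption}

The network enters our bounds through the constant
\begin{equation}\label{eq:K}
K\triangleq\sum_{k=0}^{\infty}\|(A-J)^k\|\in[1,\infty).
\end{equation}
The weights of an undirected network are symmetric, so $K=1/(1-\rho_A)$.

\begin{Remark}
In~\cite{han}, the stochastic gradients are also assumed to be unbiased and bounded by a constant $G$. We use neither property. Symmetry of $A$ is implicit there, and the resulting identity $\|A-J\|=\rho_A$ is used in~\cite[Appendix~C]{han}. We need the value of $K$ only to compare the two parameter ranges. With $K$ defined by~\eqref{eq:K}, our bounds hold under~\eqref{eq:step} for non-symmetric $A$ as well.
\end{Remark}

As in~\cite{han}, local solutions $x_1,\dots,x_n$ with mean $\bar x$ are assessed by the \emph{optimality gap}
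\[
\E\Big[\|\nabla f(\bar x)\|^2+\frac1n\sum_{i=1}^n\|x_i-\bar x\|^2\Big].
\]

\section{Algorithm Description}

This section recalls~\cite[Algorithm~1]{han} and its guarantee. The parameters are $\alpha>0$, $\beta_1,\beta_2\in(0,1)$ and $0<v_{\min}\le1\le v_{\max}$. At iteration $t$, node $i$ holds a \emph{local estimate} $x_{t,i}$, a \emph{GT estimator} $s_{t,i}$, a \emph{momentum gradient} $m_{t,i}$ and an \emph{adaptive vector} $v_{t,i}$. It computes $g_{t,i}=\nabla F_i(x_{t,i},\xi_{t,i})$ from a fresh sample.

Bold letters stack the local vectors, as in $\bm{x}_t=[x_{t,1}',\dots,x_{t,n}']'$, and we put $\bm{A}=A\otimes I_d$ and $\bm{J}=J\otimes I_d$. Starting from any given $\bm{x}_1$, with $\bm{s}_1=\bm{g}_1$, $\bm{m}_1=\bm{0}$ and $\bm{v}_1=\bm{s}_1\odot\bm{s}_1$, the iteration is
\begin{align}
\bm{m}_{t+1}&=\beta_1\bm{m}_t+(1-\beta_1)\bm{s}_t,\label{eq:m}\\
\bm{v}_{t+1}&={\rm Clip}\big(\beta_2\bm{v}_t+(1-\beta_2)\,\bm{s}_t\odot\bm{s}_t\big),\label{eq:v}\\
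\bm{x}_{t+1}&=\bm{A}\bm{x}_t-\alpha V_{t+1}^{-1/2}\bm{m}_{t+1},\label{eq:x}\\
\bm{s}_{t+1}&=\bm{A}\bm{s}_t+\bm{g}_{t+1}-\bm{g}_t.\label{eq:s}
\end{align}
Here $V_t={\rm diag}(\bm{v}_t)$, and ${\rm Clip}$ projects each entry onto $[v_{\min},v_{\max}]$.

Let $\bar x_t=\frac1n\sum_i x_{t,i}$, and write $\tilde{\bm{y}}=\bm{J}\bm{y}$ for any stacked vector $\bm{y}$. The initial states are measured by
\[
D=f(\bar x_1)-f^*,\quad
\Delta_1=\|\bm{x}_1-\tilde{\bm{x}}_1\|^2,\quad
\Delta_2=\|\bm{v}_1-\tilde{\bm{v}}_1\|^2,\quad
\Delta_3=\|\bm{s}_1-\tilde{\bm{s}}_1\|^2,
\]
and by $\Delta=\E[\Delta_1+\Delta_2+\Delta_3]$. The expectation, left implicit in~\cite{han}, is over the first samples. Finally, set $\theta=\beta_1/(1-\beta_1)$.

Theorem~1 of~\cite{han} states that
\begin{equation}\label{eq:target}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x_t)\|^2\le O\Big(\frac{D+\Delta}{T}+\sigma^2\Big)
\end{equation}
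whenever, for some $\omega>0$,
\begin{equation}\label{eq:old}
\alpha^2<\min\Big\{\frac1{2N_1},\ \frac{v_{\min}(1-\rho_A^2)^2}{72},\ \frac{1}{v_{\max}(N_2')^2}\Big\}
\quad\text{and}\quad \theta^2\le\omega\alpha^2.
\end{equation}
With $N_2=504v_{\min}^{-1}(1-\rho_A^2)^{-2}$ and $\mu=36v_{\min}^{-1}v_{\max}^{1/2}+L+1$, the constants are
\begin{align*}
N_1&=\frac{14400L^2}{v_{\min}(1-\rho_A^2)^4}+\frac{72\,(4+20L^2/3)}{v_{\min}(1-\rho_A^2)^2},\\
N_2'&=N_2\Big[\frac{L\mu}{9}+\mu+\frac{72G^3}{v_{\min}^2(1-\rho_A)^2}\Big]+\frac{1}{2\sqrt{v_{\min}}}+\frac{L+1}{v_{\min}}
+\omega\Big(\mu+\frac{L^2}{36}\Big)\big[3+4N_2(L^2+1)\big].
\end{align*}
We quote them only to verify that our result contains this statement.

\section{Convergence Analysis}

In this section we prove~\eqref{eq:target}. Let $P_t=\alpha V_{t+1}^{-1/2}$. All that we use about the update~\eqref{eq:v} is that $P_t$ is symmetric and
\begin{equation}\label{eq:P}
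aI\preceq P_t\preceq bI,\qquad a\triangleq\frac{\alpha}{\sqrt{v_{\max}}},\quad b\triangleq\frac{\alpha}{\sqrt{v_{\min}}}.
\end{equation}
Define the \emph{step}, the stacked \emph{global gradient} and the \emph{momentum error} by
\[
\bm{u}_t\triangleq P_t\bm{m}_{t+1},\qquad
\bm{h}_t\triangleq\bm{1}_n\otimes\nabla f(\bar x_t),\qquad
\bm{e}_t\triangleq\bm{m}_{t+1}-\bm{h}_t,
\]
and the noise by $\eta_{t,i}\triangleq g_{t,i}-\nabla f_i(x_{t,i})$. The matrices $\bm{J}$ and $I-\bm{J}$ are orthogonal projections, and $\bm{J}\bm{A}=\bm{A}\bm{J}=\bm{J}$. In particular, \eqref{eq:x} gives
\begin{equation}\label{eq:mean}
\tilde{\bm{x}}_{t+1}-\tilde{\bm{x}}_t=-\bm{J}\bm{u}_t.
\end{equation}

The first lemma bounds the gradients and the steps by the momentum error.

\begin{Lemma}\label{lm:descent}
(Descent) Under Assumptions~\ref{as:smooth} and~\ref{as:graph}, every sample path satisfies
\begin{equation}\label{eq:descent}
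a\|\bm{h}\|_T^2+\Big(\frac1b-L\Big)\|\bm{u}\|_T^2\le 2nD+b\|\bm{e}\|_T^2.
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~B.
\end{proof}

The second lemma bounds the momentum error by the steps.

\begin{Lemma}\label{lm:error}
(Consensus and momentum errors) Under Assumptions~\ref{as:smooth} and~\ref{as:graph}, every sample path satisfies
\begin{align}
\|\bm{x}-\tilde{\bm{x}}\|_T&\le K\big(\sqrt{\Delta_1}+\|\bm{u}\|_T\big),\label{eq:cons}\\
\|\bm{e}\|_T&\le\kappa L\|\bm{u}\|_T+R,\label{eq:err}
\end{align}
where $\kappa=4K^2+\theta$ and $R=\theta\|\bm{h}_1\|+3K^2L\sqrt{\Delta_1}+K\sqrt{\Delta_3}+3K\|\bm{\eta}\|_T$.
\end{Lemma}
\begin{proof}
See Appendix~C.
\end{proof}

Substituting one lemma into the other yields the main result.

\begin{Theorem}\label{th:main}
Let Assumptions~\ref{as:smooth}--\ref{as:graph} hold, let $\beta_1,\beta_2\in(0,1)$ be arbitrary, and suppose that
\begin{equation}\label{eq:step}
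0<\alpha\le\frac{\sqrt{v_{\min}}}{2L\,(4K^2+\theta)}.
\end{equation}
Then, for all $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x_t)\|^2\le\varepsilon_T\triangleq
\frac{2\sqrt{v_{\max}}\,D}{\alpha T}
+8\sqrt{\frac{v_{\max}}{v_{\min}}}\Big(\frac{2\theta^2LD}{T}+\frac{9K^4L^2\Delta_1+K^2\E\Delta_3}{nT}+9K^2\sigma^2\Big).
\end{equation}
In particular, \eqref{eq:target} holds. Moreover, \eqref{eq:old} implies~\eqref{eq:step}, so Theorem~1 of~\cite{han} follows.
\end{Theorem}

\begin{proof}
Condition~\eqref{eq:step} reads $\kappa L\le1/(2b)$. Hence~\eqref{eq:err} gives
\[
b\|\bm{e}\|_T^2\le2b\kappa^2L^2\|\bm{u}\|_T^2+2bR^2\le\frac{1}{2b}\|\bm{u}\|_T^2+2bR^2.
\]
Since $\kappa\ge4$, we also have $L\le1/(4b)$. Therefore~\eqref{eq:descent} implies
\begin{equation}\label{eq:path}
a\|\bm{h}\|_T^2+\frac1{4b}\|\bm{u}\|_T^2\le2nD+2bR^2.
\end{equation}

Smoothness gives $f^*\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$ for all $x$, so $\|\bm{h}_1\|^2\le2nLD$. Assumption~\ref{as:noise} gives $\E\|\bm{\eta}\|_T^2\le nT\sigma^2$. As $R$ is a sum of four terms,
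\[
\E R^2\le4\big(2n\theta^2LD+9K^4L^2\Delta_1+K^2\E\Delta_3+9K^2nT\sigma^2\big).
\]
Taking expectations in~\eqref{eq:path} and dividing by $anT$, we obtain
\begin{equation}\label{eq:both}
\frac{\E\|\bm{h}\|_T^2}{nT}+\frac{\E\|\bm{u}\|_T^2}{4ab\,nT}\le\varepsilon_T.
\end{equation}
The first term is the left side of~\eqref{eq:main}, which is thus proved.

Now assume~\eqref{eq:old}. Keeping only the first term of $N_1$, we find
\[
bL\le\frac{(1-\rho_A^2)^2}{120}\le\frac{(1-\rho_A)^2}{30}=\frac1{30K^2}.
\]
The last two terms of $N_2'$ show that $N_2'\ge1+\omega$. As $v_{\max}\ge1$, it follows that $\theta\le\sqrt\omega\,\alpha\le\sqrt\omega/(1+\omega)\le1/2$. Thus $\kappa\le5K^2$ and $b\kappa L\le1/6$, which implies~\eqref{eq:step}.
\end{proof}

The second term in~\eqref{eq:both} controls the disagreement between the nodes, and so gives the optimality gap.

\begin{Corollary}\label{co:gap}
Let Assumptions~\ref{as:smooth}--\ref{as:graph} hold, together with~\eqref{eq:step} or~\eqref{eq:old}. Then
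\[
\frac1T\sum_{t=1}^T\E\Big[\|\nabla f(\bar x_t)\|^2+\frac1n\sum_{i=1}^n\|x_{t,i}-\bar x_t\|^2\Big]
\le(1+8abK^2)\,\varepsilon_T+\frac{2K^2\Delta_1}{nT}
\le O\Big(\frac{D+\Delta}{T}+\sigma^2\Big).
\]
\end{Corollary}

\begin{proof}
By~\eqref{eq:cons} and~\eqref{eq:both},
\[
\E\|\bm{x}-\tilde{\bm{x}}\|_T^2\le2K^2\big(\Delta_1+\E\|\bm{u}\|_T^2\big)\le2K^2\big(\Delta_1+4ab\,nT\varepsilon_T\big).
\]
Divide by $nT$ and add~\eqref{eq:main}.
\end{proof}

\begin{Remark}
Three choices account for the saving over~\cite{han}. First, that proof replaces the local adaptive matrices by their average. This calls for a consensus estimate on $\bm{v}_t$ and for bounded gradients. Lemma~\ref{lm:descent} leaves each matrix in place. Second, descent along the extrapolated sequence produces the differences $V_{t+1}^{-1/2}-V_t^{-1/2}$, which are handled there by making $\beta_1$ small. Indeed, the bound $\theta\le1/2$ above shows that~\eqref{eq:old} forces $\beta_1\le1/3$. Descent along $\bar x_t$ produces no such differences. Third, we measure all errors against the step $\bm{u}_t$, so the estimates form a chain and there is no coupled system to solve.
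\end{Remark}

\begin{Remark}
Corollary~\ref{co:gap} recovers the order bound of~\cite[Corollary~1]{han}. The intermediate explicit expression printed there is the one derived in~\cite[Appendix~D]{han} for the consensus term alone, and it does not bound the whole gap. For $n=T=1$ and $\sigma=0$, it tends to zero with $\alpha$, whereas the gap equals $\|\nabla f(\bar x_1)\|^2$. Our explicit bound includes the gradient term.
\end{Remark}

\section{Conclusion}

We proved the stationarity theorem of~\cite{han} from one descent inequality and one bound on the momentum error. The proof uses the adaptive stepsizes only through~\eqref{eq:P} and the noise only through its second moment. It therefore applies unchanged to any rule that gives each node a symmetric preconditioner with the same spectral bounds. Since the algorithm itself is that of~\cite{han}, we refer to that paper for numerical examples.

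\section*{Appendix A: Auxiliary lemma}

We need one standard fact, a case of Young's convolution inequality.

\begin{Lemma}\label{lm:filter}
Let $B$ be a square matrix with $\rho(B)<1$. If $\bm{y}_0=\bm{0}$ and $\bm{y}_t=B\bm{y}_{t-1}+\bm{w}_t$ for $t\ge1$, then
\[
\|\bm{y}\|_T\le\Big(\sum_{k=0}^\infty\|B^k\|\Big)\|\bm{w}\|_T.
\]
\end{Lemma}

\begin{proof}
Put $\bm{w}_t=\bm{0}$ for $t\le0$, so that $\bm{y}_t=\sum_{k\ge0}B^k\bm{w}_{t-k}$. For each $k$, the sequence $(B^k\bm{w}_{t-k})_{t=1}^T$ has norm at most $\|B^k\|\,\|\bm{w}\|_T$. Apply the triangle inequality.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lm:descent}}

\begin{proof}
The $L$-smoothness of $f$, together with~\eqref{eq:mean}, $\bm{J}\bm{h}_t=\bm{h}_t$ and $\|\bm{J}\bm{u}_t\|\le\|\bm{u}_t\|$, gives
\[
2n\big(f(\bar x_{t+1})-f(\bar x_t)\big)\le-2\langle\bm{h}_t,\bm{u}_t\rangle+L\|\bm{u}_t\|^2.
\]
Since $\bm{e}_t=P_t^{-1}\bm{u}_t-\bm{h}_t$, expanding $\langle\bm{e}_t,P_t\bm{e}_t\rangle$ and using~\eqref{eq:P} yields
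\[
2\langle\bm{h}_t,\bm{u}_t\rangle
=\langle\bm{h}_t,P_t\bm{h}_t\rangle+\langle\bm{u}_t,P_t^{-1}\bm{u}_t\rangle-\langle\bm{e}_t,P_t\bm{e}_t\rangle
\ge a\|\bm{h}_t\|^2+\frac1b\|\bm{u}_t\|^2-b\|\bm{e}_t\|^2.
\]
Combine the two inequalities, sum over $t=1,\dots,T$, and use $f(\bar x_{T+1})\ge f^*$.
\end{proof}

\section*{Appendix C: Proof of Lemma~\ref{lm:error}}

\begin{proof}
We apply Lemma~\ref{lm:filter} once to each of the updates~\eqref{eq:x}, \eqref{eq:s} and~\eqref{eq:m}.

\emph{Local estimate.} Since $(I-\bm{J})\bm{A}=(\bm{A}-\bm{J})(I-\bm{J})$, the update~\eqref{eq:x} gives
\[
\bm{x}_t-\tilde{\bm{x}}_t=(\bm{A}-\bm{J})(\bm{x}_{t-1}-\tilde{\bm{x}}_{t-1})-(I-\bm{J})\bm{u}_{t-1},\qquad t\ge2.
\]
Lemma~\ref{lm:filter}, with $B=\bm{A}-\bm{J}$ and $\bm{w}_1=\bm{x}_1-\tilde{\bm{x}}_1$, proves~\eqref{eq:cons}.

\emph{GT estimator.} Write $\bm{g}_t=\bm{p}_t+\bm{r}_t$, where $p_{t,i}=\nabla f_i(\bar x_t)$. Then $\bm{J}\bm{p}_t=\bm{h}_t$. By Assumption~\ref{as:smooth} and~\eqref{eq:mean},
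\begin{align}
\|\bm{h}_t-\bm{h}_{t-1}\|\le\|\bm{p}_t-\bm{p}_{t-1}\|&\le L\|\bm{u}_{t-1}\|,\qquad t\ge2,\label{eq:drift}\\
\|\bm{r}\|_T&\le L\|\bm{x}-\tilde{\bm{x}}\|_T+\|\bm{\eta}\|_T.\label{eq:r}
\end{align}
As above, the update~\eqref{eq:s} gives
\[
\bm{s}_t-\tilde{\bm{s}}_t=(\bm{A}-\bm{J})(\bm{s}_{t-1}-\tilde{\bm{s}}_{t-1})+(I-\bm{J})(\bm{p}_t-\bm{p}_{t-1}+\bm{r}_t-\bm{r}_{t-1}),\qquad t\ge2.
\]
Lemma~\ref{lm:filter}, with $\bm{w}_1=\bm{s}_1-\tilde{\bm{s}}_1$, and~\eqref{eq:drift} now yield
\[
\|\bm{s}-\tilde{\bm{s}}\|_T\le K\big(\sqrt{\Delta_3}+L\|\bm{u}\|_T+2\|\bm{r}\|_T\big).
\]
By~\eqref{eq:s}, the vector $\bm{J}(\bm{s}_t-\bm{g}_t)$ is constant in $t$, and it vanishes at $t=1$. Hence $\tilde{\bm{s}}_t-\bm{h}_t=\bm{J}\bm{r}_t$. Using $K\ge1$, \eqref{eq:r} and~\eqref{eq:cons}, we get
\begin{equation}\label{eq:track}
\begin{split}
\|\bm{s}-\bm{h}\|_T&\le K\big(\sqrt{\Delta_3}+L\|\bm{u}\|_T+3\|\bm{r}\|_T\big)\\
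&\le4K^2L\|\bm{u}\|_T+3K^2L\sqrt{\Delta_1}+K\sqrt{\Delta_3}+3K\|\bm{\eta}\|_T.
\end{split}
\end{equation}

\emph{Momentum gradient.} Put $\bm{h}_0=\bm{e}_0=\bm{0}$. Since $\bm{m}_1=\bm{0}$, the update~\eqref{eq:m} reads
\[
\bm{e}_t=\beta_1\bm{e}_{t-1}+(1-\beta_1)(\bm{s}_t-\bm{h}_t)-\beta_1(\bm{h}_t-\bm{h}_{t-1}),\qquad t\ge1.
\]
Lemma~\ref{lm:filter}, with $B=\beta_1I$, and~\eqref{eq:drift} give
\[
\|\bm{e}\|_T\le\|\bm{s}-\bm{h}\|_T+\theta\big(\|\bm{h}_1\|+L\|\bm{u}\|_T\big).
\]
Inserting~\eqref{eq:track} proves~\eqref{eq:err}.
\end{proof}

\end{document}
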